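# Nowhere Differentiable Value Functions of (Sampled) Switched Homogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we show that sampling can destroy the differentiability of the value function of a switched system at every nonzero state. Consider planar linear modes that are unstable spirals, turn in the same direction, and pairwise do not commute, with running and switching costs proportional to the squared norm of the state. The continuous-time value function, if finite, is Lipschitz on the unit circle. We prove that, for all sampling periods outside a set of Hausdorff dimension zero, the sampled value function, if bounded on the circle, is nowhere differentiable there. It even fails, at every point, a Hölder condition of an explicit order less than one that does not depend on the period. Neither the modes nor the costs are perturbed. For nonlinear homogeneous modes in any dimension whose optimal trajectories expand area, we prove a corresponding result for all but a zero-dimensional set of values of one gain parameter. As an application, we derive a lower bound on the uniform error of piecewise polynomial approximations on the circle, adaptive ones included.

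**Index Terms**

Switched systems, Optimal control, Sampled-data systems, Homogeneous systems, Nowhere differentiable functions

## I. INTRODUCTION

In this paper, we study how far the continuity results of Rinehart, Dahleh, and Kolmanovsky [1] can be strengthened. They sample a continuous-time (CT) switched homogeneous system, prove that the resulting discrete-time (DT) value function is continuous, and approximate it on a quantization of the unit sphere. An explicit quantization level requires a modulus of continuity, and [1, Proposition 11] supplies a Lipschitz one when every mode is a contraction. The example in [1], however, consists of two unstable spirals. We show that for linear systems of this kind the Lipschitz conclusion fails at every point, for all but a zero-dimensional set of sampling periods.

The closest result known to us is due to Berger [2]. He proves that the value function of a switched linear system with joint spectral radius less than one is locally Lipschitz, and he constructs examples that are nondifferentiable on a dense set. Those examples are still differentiable almost everywhere. For a fixed policy and a discounted cost, Hölder bounds and examples attaining them are given in [3] and [4], and [3] records a nowhere differentiable example due to Yamaguti and Hata. For Weierstrass-type series, a dichotomy between analytic and fractal behavior is proved in [5]. In [3]–[5] the dynamics are prescribed. Here the dynamics are selected by a minimization, the optimal policy is unknown, and one must exclude the possibility that the minimization removes the irregularity.

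We do so in two settings, always assuming that the value function is bounded on the sphere. Theorem 1 treats invertible $C^1$ homogeneous modes whose optimal trajectories expand area, with an arbitrary positive Lipschitz homogeneous cost and one gain parameter. Theorem 2 treats any fixed family of noncommuting unstable linear spirals turning the same way, and its only parameter is the sampling period.

The proofs show that a single point of regularity forces exponentially many ties between switching sequences, and that very few parameter values allow so many ties. Several ingredients have precedents. Gao and Shen [6] obtain zero entropy in ergodic optimization from a one-sided inequality that becomes an equality for orbits with a common past. Our reduction to countably many block codes is a counting version of the universal coding idea of [7]. Zero-dimensional exceptional sets in analytic families appear in Hochman's work [8]. Complexifying the parameter of a monotone matrix product is a standard device; see [9].

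## II. SWITCHED HOMOGENEOUS SYSTEMS AND THEIR OPTIMAL PATHS

### A. Notation and Assumptions

Let $Q=\{1,\dots,m\}$ be the set of modes, and let $S$ be the unit sphere of $\mathbb R^n$, $n\ge2$. As in [1], the DT system and its value function are

$$x(t+1)=f_{i(t)}(x(t)),\qquad V_i(x)=\inf\sum_{t=0}^\infty L(x(t),i(t),i(t+1)),\tag{1}$$

where $x(0)=x$ and the infimum is over mode sequences with $i(0)=i$.

*Assumption 1:* Each $f_i$ is a $C^1$ diffeomorphism of $\mathbb R^n\setminus\{0\}$ and is positively homogeneous of degree 1. Each $L(\cdot,i,j)$ is positively homogeneous of degree 2, and is positive and Lipschitz on $S$.

We call the system *bounded* if every $V_i$ is bounded on $S$. Throughout, $0<\beta\le1$.

*Definition 1:* A function $V:S\to\mathbb R$ is **$\beta$-rough** if

1. $\limsup_{z\to q}|V(z)-V(q)|/\|z-q\|^\beta=\infty$ at every $q\in S$, and
2. $\liminf_{z\to q}(V(z)-V(q))/\|z-q\|^\beta=-\infty$ for all $q$ outside a set of Hausdorff dimension zero.

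A rough function is nowhere differentiable, and it has a Fréchet subgradient only on a set of dimension zero.

Let $F_i=f_i/\|f_i\|$, which is a diffeomorphism of $S$. We use the following notation.

- A *path* of length $N$ is a sequence $\xi=(i_t,q_t)_{t=0}^N$ with $q_{t+1}=F_{i_t}(q_t)$. Its *word* is $(i_0,\dots,i_N)$.
- $F_{s,t}=F_{i_{t-1}}\circ\cdots\circ F_{i_s}$.
- $W_{s,t}=\prod_{u=s}^{t-1}\|f_{i_u}(q_u)\|^2$, which equals $\|x(t)\|^2/\|x(s)\|^2$.
- The *cost* of the path is $\Gamma(\xi)=\sum_{t<N}W_{0,t}L(q_t,i_t,i_{t+1})$.
- $\sigma^-(\xi)$ and $\sigma^+(\xi)$ are the least and greatest singular values of $DF_{0,N}(q_0)$.

Primes denote the same quantities for a second path $\xi'$. In a bounded system, the Bellman equation gives

$$V_{i_0}(q_0)\le\Gamma(\xi)+W_{0,N}V_{i_N}(q_N).\tag{2}$$

We call $\xi$ *optimal* if equality holds. Subpaths of optimal paths are optimal, and every optimal path has an optimal extension.

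If $L\ge\ell$ and $V_i\le\bar v$ on $S$, then $V_i\ge\ell$, and each optimal step multiplies $W_{0,t}V_{i_t}(q_t)$ by at most $1-\ell/\bar v$. Hence optimal paths satisfy

$$W_{s,t}\le(\bar v/\ell)(1-\ell/\bar v)^{t-s}.\tag{3}$$

*Definition 2:* A bounded system is **$\beta$-expanding** if, for some $k$, $\inf W_{0,k}\,\sigma^-(\xi)^\beta>1$ over optimal paths of length $k$. It is **$\beta$-contracting** if, for some $k$, $\sup W_{0,k}\,\sigma^+(\xi)^\beta<1$ over those paths.

Both conditions are open in $\beta$. For $\beta=1$ they concern area, because for $v$ tangent to $S$ at $q$,

$$\|f_i(q)\|^2\,\|DF_i(q)v\|=\|Df_i(q)q\wedge Df_i(q)v\|.\tag{4}$$

### B. Estimates Along Optimal Paths

The contracting case follows from a standard argument (compare [2], [3]). We include it to locate the threshold.

*Proposition 1:* In a $\beta$-contracting system, each $V_i$ is $\beta$-Hölder on $S$.

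*Proof:* There are $\theta<1$, $r>0$, and $c$ with the following property. For an optimal path of length $k$, a point with $\|z-q_0\|\le r$, and $z_k=F_{0,k}(z)$, we have $W_{0,k}\|z_k-q_k\|^\beta\le\theta\|z-q_0\|^\beta$ and, by (2),

$$V_{i_0}(z)-V_{i_0}(q_0)\le c\|z-q_0\|^\beta+W_{0,k}[V_{i_k}(z_k)-V_{i_k}(q_k)].$$

Let $H=\max\{c/(1-\theta),\bar v/r^\beta\}$ and $U_i(z,q)=V_i(z)-V_i(q)-H\|z-q\|^\beta$. If $U_{i_0}(z,q_0)>0$, then $\|z-q_0\|\le r$, and so $U_{i_0}(z,q_0)\le W_{0,k}U_{i_k}(z_k,q_k)$. Iterating gives $U_{i_0}(z,q_0)\le\bar vW_{0,jk}\to0$, a contradiction. ■

By (3), every bounded system is $\beta$-contracting for small $\beta$, so its value function is continuous. We now turn to the expanding case.

*Proposition 2:* In a $\beta$-expanding system, there are rational numbers $C\ge1$ and $\theta,r\in(0,1)$ such that $V_i\le C$ on $S$ and every optimal path satisfies

$$W_{s,t}\le C\theta^{t-s},\qquad \|F_{s,t}^{-1}(z)-q_s\|^\beta\le C\theta^{t-s}W_{s,t}\|z-q_t\|^\beta\tag{5}$$

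whenever $s\le t$ and $\|z-q_t\|\le r$.

*Proof:* The first bound is (3). The finitely many maps $F_{0,k}^{-1}$ have uniformly continuous derivatives. So there are $\theta_0<1$ and $r_0>0$ such that, on optimal paths of length $k$,

$$\|F_{0,k}^{-1}(z)-q_0\|^\beta\le\theta_0W_{0,k}\|z-q_k\|^\beta\quad\text{if }\|z-q_k\|\le r_0.$$

Choose $r$ with $(\bar v/\ell)r^\beta\le r_0^\beta$ and apply this bound backward in blocks of $k$ steps. By (3), the preimages at the ends of the blocks stay within $r_0$ of the path. The remaining steps, fewer than $k$, cost a constant factor. ■

Until the end of Section III, the system is $\beta$-expanding. We fix a partition of $S$ into $M$ *cells* of diameter at most $r$. The letter $c$ denotes positive constants that depend only on the fixed quantities in a statement, on $\beta,C,\theta,r$, and on upper, lower, and Lipschitz bounds for $\|f_i\|$ and $L$ on $S$. They never depend on a path or its length.

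*Proposition 3:* Let $\xi$ be optimal of length $N$. Let $\xi'$ have the same word, with $\delta=\|q_N'-q_N\|\le r$. Then, for $t\le N$, we have $1/c\le W'_{0,t}/W_{0,t}\le c$ and

$$|W'_{0,t}-W_{0,t}|+W_{0,t}\|q'_t-q_t\|\le c\,\theta^{N-t}W_{0,N}\,\delta^\beta.\tag{6}$$

The time-$t$ terms of the two costs differ by at most a bound of the same form, and $|\Gamma(\xi')-\Gamma(\xi)|\le cW_{0,N}\delta^\beta$.

*Proof:* For $u\le t$, we have $W_{u,N}\le CW_{t,N}$, so (5) gives

$$\|q_u'-q_u\|\le2\|q_u'-q_u\|^\beta\le c\,\theta^{N-u}W_{t,N}\delta^\beta.$$

Since $\log\|f_i\|$ is Lipschitz, summing over $u<t$ gives $|\log(W'_{0,t}/W_{0,t})|\le c\theta^{N-t}W_{t,N}\delta^\beta\le c$. Multiplying by $W_{0,t}$ yields (6). The claims about costs follow because $L$ is bounded and Lipschitz. ■

## III. CALM PATHS AND TIES

### A. Calm Paths

*Definition 3:* An optimal path of length $N$ is **$B$-calm** if, for all $s\le t\le N$ and all $z\in S$,

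$$V_{i_s}(z)\ge V_{i_s}(q_s)-B\|z-q_s\|^\beta-W_{s,t}.$$

Subpaths of calm paths are calm. Let $\mathcal L_N$ be the set of $N$-letter words of $B$-calm paths. Then $|\mathcal L_{N+N'}|\le|\mathcal L_N||\mathcal L_{N'}|$, so the *entropy*

$$h_B=\lim_{N\to\infty}\frac1N\log\max\{1,|\mathcal L_N|\}$$

exists. We first show that a lower bound on the value function propagates along optimal paths.

*Proposition 4:* For each $H$ there is an integer $B$ with the following property. Suppose that $\epsilon\ge0$ and

$$V_{i_0}(z)\ge V_{i_0}(q_0)-H\|z-q_0\|^\beta-\epsilon\quad\text{for all }z\in S.\tag{7}$$

Then every optimal path from $(i_0,q_0)$ on which all $W_{0,t}\ge\epsilon$ is $B$-calm.

*Proof:* Fix $s$ and $z$, and let $\delta=\|z-q_s\|$. If $\delta>r$, it suffices to have $Br^\beta\ge C$. Otherwise, let $\xi'$ be the path with word $(i_0,\dots,i_s)$ that ends at $z$. By (2) and Proposition 3,

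$$V_{i_0}(q_0')-V_{i_0}(q_0)\le W_{0,s}[V_{i_s}(z)-V_{i_s}(q_s)+c\delta^\beta].$$

By (5) and (7), the left side is at least $-HCW_{0,s}\delta^\beta-\epsilon$. Divide by $W_{0,s}$ and use $\epsilon/W_{0,s}\le W_{s,t}$. ■

*Proposition 5:* If $h_B=0$ for every positive integer $B$, then every $V_i$ is $\beta$-rough.

*Proof:* Suppose that part 1 of Definition 1 fails at $q$. Since $V_i$ is bounded, there is an $H>0$ with $|V_i(z)-V_i(q)|\le H\|z-q\|^\beta$ on $S$. For small $\delta$, every $q_0$ within $\delta$ of $q$ then satisfies (7) with $i_0=i$ and $\epsilon=2H\delta^\beta<1$.

From each such $q_0$, follow an optimal path, and stop at the time $N$ just before $W_{0,t}$ first falls below $\epsilon$. This path is $B$-calm, with $B$ independent of $\delta$. Since $W_{t,t+1}\ge1/c$, we have $W_{0,N}\le c\epsilon$ and $N\ge N_0(\delta)$, where $N_0(\delta)\to\infty$ as $\delta\to0$.

Group the points $q_0$ by the word and the final cell of their paths. By (5), a group with paths of length $N$ has diameter at most $c\theta^{N/\beta}\delta$. Because $h_B=0$, the sum of all the diameters is at most

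$$c\delta\sum_{N\ge N_0(\delta)}M|\mathcal L_{N+1}|\theta^{N/\beta}=o(\delta).$$

But the 1-Lipschitz map $q_0\mapsto\|q_0-q\|$ takes the union of the groups onto $[0,\delta]$. This is a contradiction.

If the lower limit in part 2 is not $-\infty$ at $q_0$, then (7) holds with $\epsilon=0$ and some integer $H$. For fixed $H$ and every $N$, the same grouping covers all such points by $M|\mathcal L_{N+1}|=e^{o(N)}$ sets of diameter at most $c\theta^{N/\beta}$. They therefore form a set of dimension zero, as does the union over $H$. ■

### B. Forks

*Definition 4:* For $N>d+1$, an **$(N,d)$-fork** is a pair of $B$-calm paths of length $2N$ such that $i_t=i_t'$ for $t\le N$, $\|q_N-q_N'\|\le r$, and $i_t\ne i_t'$ for some $t\le N+d$. The first such $t$ is denoted by $\tau$.

The next two propositions show that positive entropy produces many forks and that the two costs of a fork nearly tie.

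*Proposition 6:* Suppose that $h=h_B>(\log M)/d$. Then the number $\Psi_N$ of word pairs of $(N,d)$-forks is at least $e^{3hN-o(N)}$ as $N\to\infty$ through multiples of $d$.

*Proof:* Choose one calm path for each word in $\mathcal L_{3N+1}$. Let $\Pi_j$ count the ordered pairs of these words that agree through time $N+jd$. The Cauchy–Schwarz inequality and a direct count give, respectively,

$$\Pi_0\ge\frac{|\mathcal L_{3N+1}|^2}{|\mathcal L_{N+1}|}=e^{5hN+o(N)},\qquad \Pi_{N/d}\le|\mathcal L_{2N+1}||\mathcal L_N|^2=e^{4hN+o(N)}.$$

Let $j<N/d$. By Cauchy–Schwarz within each class of words with a common prefix, at least $\Pi_j/M$ of the pairs counted by $\Pi_j$ occupy a common cell at time $N+jd$. Such a pair either is counted by $\Pi_{j+1}$ or restricts to a fork on the times $jd,\dots,jd+2N$. In the second case, it is determined by the words of that fork, a common prefix of $jd$ letters, and two suffixes of $N-jd$ letters. Thus, uniformly in $j$,

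$$\Pi_j\le M\Pi_{j+1}+M\Psi_Ne^{h(2N-jd)+o(N)}.$$

Iterating,

$$\Pi_0\le M^{N/d}\,\Pi_{N/d}+\Psi_Ne^{2hN+o(N)}\sum_{j\ge0}M^{j+1}e^{-hjd}.$$

Since $M<e^{hd}$, the series converges and the first term is exponentially smaller than $\Pi_0$. The claim follows. ■

*Proposition 7:* Let $(\xi,\xi')$ be an $(N,d)$-fork. Let $\eta$ and $\eta'$ be paths with the same respective words, whose final points are within $r$ of those of $\xi$ and $\xi'$. Then their *defect* satisfies

$$D:=\frac{|\Gamma(\eta)-\Gamma(\eta')|}{W_{0,N}(\eta)}\le c\,\theta^N.$$

*Proof:* By (5) and Proposition 3, each of $\|q_0-q_0'\|^\beta$, $W_{0,2N}$, and $W'_{0,2N}$ is at most $c\theta^NW_{0,N}$. Calmness of both paths, with $s=0$ and $t=2N$, gives the same bound for $|V_{i_0}(q_0)-V_{i_0}(q_0')|$. Equality in (2) then gives it for $|\Gamma(\xi)-\Gamma(\xi')|$. By Proposition 3, passing to $\eta$ and $\eta'$ changes the costs by at most $c\theta^NW_{0,N}$ and changes $W_{0,N}$ by a bounded factor. ■

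## IV. ONE-PARAMETER FAMILIES

### A. The Exceptional Parameters

Let the system depend on a parameter $p$ in an open real interval, with locally uniform bounds for $\|f_i\|$ and $L$. Given constants $(\beta,C,\theta,r,B,d)$, let $\Lambda$ be the set of $p$ at which the conclusion of Proposition 2 holds with those constants. For a fork at $p_0\in\Lambda$, let $D(p)$ be the defect of the two paths of the system at $p$ that have the same words and the same final points as the fork.

*Definition 5:* The family is **separating** if, for every choice of the constants, each parameter value lies in an open interval $I$ with the following property. To every $(N,d)$-fork at a point of $\Lambda\cap I$, with $N$ larger than a fixed number, one can assign a function $\Delta$, holomorphic on the strip $\operatorname{Re}p\in I$, such that:

- **(S1)** $|\Delta(p)|\le c(D(p)+\vartheta^N)$ on $I$, with $c$ and $\vartheta<1$ independent of the fork;
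- **(S2)** the functions $\Delta$ are uniformly bounded on compact sets, and no sequence of them tends locally uniformly to zero.

*Proposition 8:* A separating family has a parameter set $Z$ of Hausdorff dimension zero with the following property. If $p\notin Z$ and the system at $p$ is $\beta$-expanding, then every $V_i$ is $\beta$-rough.

*Proof:* Expansion is open in $\beta$, and roughness passes to larger exponents. We may therefore take $\beta$ rational, which leaves countably many choices of the constants. By Proposition 5, it suffices to fix them and a compact interval $I'\subset I$, and to show that

$$Y=\{p\in\Lambda\cap I':h_B(p)>(\log M)/d\}$$

has dimension zero.

Fix a pair of words and a pair of final cells that occur for an $(N,d)$-fork at some point of $\Lambda\cap I'$. Take the function $\Delta$ of one such fork. At every $p\in\Lambda\cap I'$ where a fork with these words and cells occurs, Proposition 7 and (S1) give $|\Delta(p)|\le c\max\{\theta,\vartheta\}^N$. Proposition A.1(a) (see Appendix) then provides a $\rho<1$ such that each pair of words occurs for a fork in at most $c$ intervals of the grid of mesh $\rho^N$.

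Let $\epsilon>0$. For a nonempty set $\mathcal A\subset Q^k$ and a multiple $N$ of $kd$, consider the word pairs whose common letters at times $1,\dots,N$ and whose two continuations are all concatenations of elements of $\mathcal A$. There are at most $m|\mathcal A|^{3N/k}$ of them. Let $Y(\mathcal A,N_0)$ consist of the $p\in\Lambda\cap I'$ at which, for all such $N\ge N_0$, at least $e^{-\epsilon N}|\mathcal A|^{3N/k}$ of these pairs occur for forks. By double counting, this set meets at most $cme^{\epsilon N}$ grid intervals. Its dimension is therefore at most $\epsilon/\log(1/\rho)$.

Given $p\in Y$, choose $k$ with $(3/k)\log|\mathcal L_k|<3h_B+\epsilon/2$. By Proposition 6, $p\in Y(\mathcal L_k,N_0)$ for some $N_0$. There are countably many sets $Y(\mathcal A,N_0)$, so $\dim Y\le\epsilon/\log(1/\rho)$. Let $\epsilon\to0$. ■

### B. Varying the Gains

*Theorem 1 (Homogeneous modes):* Let $f_i$ and $L$ satisfy Assumption 1, and let $v_1,\dots,v_m$ be distinct positive numbers. For all real $p$ outside a set of Hausdorff dimension zero, the following holds: if the system with modes $e^{pv_i}f_i$ is bounded and $\beta$-expanding, then every $V_i$ is $\beta$-rough.

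*Proof:* We check that the family is separating. The maps $F_i$ do not depend on $p$. For a fork at $p_0$, the function

$$\Delta(p)=\frac{\Gamma(\xi)-\Gamma(\xi')}{W_{0,N}}$$

is therefore a finite sum of exponentials in $p$, and (S1) is immediate.

For each $t<N$, combine the two time-$t$ terms, which have the same exponent. By Proposition 3 and (5), the term or terms of time $t$ are then at most $c\theta^{|t-N|}$ at $p_0$. If $I$ is short, moving $p$ within the strip multiplies their moduli by at most $\theta^{-|t-N|/2}$. The sum of the moduli is thus at most $c$ on the strip.

Along each path the exponents increase in steps $2v_{i_t}$, and the two paths have equal exponents through time $\tau$. Of the two terms of time $\tau+1$, take the one with the smaller exponent. Since the $v_i$ are positive and distinct, that exponent is at distance at least $1/c$ from every other one. The term has modulus at least $1/c$, because $\tau\le N+d$. Proposition A.1(b) gives a fixed vertical segment on which $\max|\Delta|\ge1/c$, which proves (S2). ■

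Write $\sigma_1\ge\dots\ge\sigma_n$ for the singular values of a matrix.

*Corollary 1 (Area threshold):* Fix $L$, and consider bounded systems with invertible linear modes $A_i$. If every mode has $\sigma_1\sigma_2<1$, then each $V_i$ is Lipschitz on $S$. For Lebesgue almost every such system in which every mode has $\sigma_{n-1}\sigma_n>1$, each $V_i$ is nowhere differentiable on $S$. In the plane, the two conditions are $|\det A_i|<1$ and $|\det A_i|>1$.

*Proof:* By (4), the conditions imply 1-contraction and 1-expansion, respectively. The first claim is Proposition 1.

For the second, let $\mathcal E$ be the set of tuples in question for which some $V_i$ satisfies a Lipschitz bound at some point. The value function is Borel in the matrices and the state, being the limit of value iteration, and it is continuous in the state when bounded. So $\mathcal E$ is the projection of a Borel set and is Lebesgue measurable. By Theorem 1, each orbit of the linear flow $(A_i)_i\mapsto(e^{pv_i}A_i)_i$ spends zero time in $\mathcal E$. Fubini's theorem shows that $\mathcal E$ is null. ■

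*Remark 1:* The exceptional set in Theorem 1 can be nonempty. Take $A_i=8I-\frac{15}2n_in_i^{\mathsf T}$, with unit vectors $n_i$ so dense that $\min_i\|A_iq\|^2<1/2$ on $S$. This system and all nearby ones are bounded and have $\sigma_{n-1}\sigma_n>1$. For the cost $L(q,i,j)=\max\{1-\|A_iq\|^2,1/2\}$, the Lipschitz function $\max\{1,\|A_iq\|^2+1/2\}$ solves the Bellman equation. Being positive and bounded on $S$, it is the value function.

## V. APPLICATION TO SAMPLED SWITCHED SYSTEMS

### A. Spiral Families

For $x,y\in\mathbb C^2$, write $x\cdot y=x_1y_1+x_2y_2$ and $x\wedge y=x_1y_2-x_2y_1$. Let $R$ be the rotation by $\pi/2$, and let $\mathbf i=\sqrt{-1}$.

*Definition 6:* Real $2\times2$ matrices $G_1,\dots,G_m$ form a **spiral family** if $a_i:=\frac12\operatorname{tr}G_i>0$, if $y\wedge G_iy>0$ for real $y\ne0$, and if no two of them commute.

Clockwise families reduce to this case by a reflection. Fix constants $K_{ij}\ge0$ with $K_{ii}=0$. As in [1], the CT value function $J_i^*$ of $\dot y=G_iy$ is defined by the running cost $\|y\|^2$ and a cost $K_{ij}\|y\|^2$ for each switch from $i$ to $j$. The system *sampled with period $T$* is (1) with

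$$f_i(x)=e^{TG_i}x,\qquad L(x,i,j)=(T+K_{ij})\|x\|^2.$$

*Proposition 9:* For a spiral family, $J_i^*$ is Lipschitz on $S$ if it is finite.

*Proof:* The polar angle $\varphi$ increases in every mode, so we may use it as the independent variable. In each mode, the derivatives of time and of $\log\|y\|^2$ with respect to $\varphi$ are smooth and periodic, and the first is positive.

Take a switching law that starts at angle $\varphi_0$, and let $|\delta|\le1/2$. Move its part on $[\varphi_0,\varphi_0+1]$ affinely onto $[\varphi_0+\delta,\varphi_0+1]$, and keep the rest. At corresponding points, $\log\|y\|^2$ changes by $O(\delta)$, uniformly in the law and the point. The time element changes by a factor $1+O(\delta)$, and so the cost does too. Taking infima shows that $\log J_i^*$ is Lipschitz. ■

### B. Complex Sampling Periods

Let $\mathbb H^+$ and $\mathbb H^-$ be the sets of complex lines whose slope $y_2/y_1$ lies in the upper and lower half-plane. Real matrices of positive determinant preserve both sets.

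Each $G_i$ is conjugate by such a matrix to $a_iI+\omega_iR$, with $\omega_i>0$. It therefore has an eigenvector $u_i$, spanning a line in $\mathbb H^+$, with eigenvalue $a_i-\mathbf i\omega_i$. These lines are distinct because the modes do not commute.

The lines in $\mathbb H^+$ are spanned by $u_i+z\bar u_i$ with $|z|<1$, and $e^{TG_i}$ multiplies $z$ by $e^{2\mathbf i\omega_iT}$. This gives the following property.

**(H)** For $\operatorname{Im}T\ge\epsilon>0$, $e^{TG_i}$ maps the closure of $\mathbb H^+$ into a compact subset of $\mathbb H^+$ that depends only on $i$ and $\epsilon$ and shrinks to the line of $u_i$ as $\epsilon\to\infty$. The same holds for $e^{-TG_i}$, $\mathbb H^-$, and $\bar u_i$.

### C. Roughness of the Sampled Value Function

Let $\mu_i$ be the least eigenvalue of $(G_i+G_i^{\mathsf T})/2$. We can now prove our main result.

*Theorem 2 (Sampled spirals):* For every spiral family and every choice of the $K_{ij}$, there is a set $Z\subset(0,\infty)$ of Hausdorff dimension zero with the following property. If $T\notin Z$ and the system sampled with period $T$ is bounded, then every $V_i$ is $\beta$-rough for each $\beta\in(0,1]$ such that

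$$(1-\beta)\mu_i+\beta a_i>0\quad\text{for all }i.\tag{8}$$

Condition (8) does not involve $T$, and it holds for all $\beta$ close to 1.

*Proof:* For one step in mode $i$, $W_{0,1}\ge e^{2\mu_iT}$, and (4) gives $W_{0,1}\sigma^-=e^{2a_iT}$. So (8) implies $\beta$-expansion. By Proposition 8, it remains to show that the family is separating in $T$.

Fix $T_*>0$, and take $I$ from Proposition A.2. Consider an $(N,d)$-fork at $T_0\in\Lambda\cap I$, with $N$ large. Put

$$\Phi_{s,t}=e^{TG_{i_{t-1}}}\cdots e^{TG_{i_s}},\qquad x_t=\Phi_{t,2N}^{-1}q_{2N},\qquad y_t=\Phi_{0,t}Rq_0,$$

and define $x_t'$ and $y_t'$ likewise. By Proposition A.2, both paths satisfy, on the whole strip and for $s\le t$,

$$\|x_t\|\le c|x_t\cdot q_t|,\qquad\|x_t\|\le c\vartheta^{t-s}\|x_s\|,\qquad\|x_t\|\|y_t\|\le c|x_t\wedge y_t|.\tag{9}$$

*Step 1: Normalization.* By (5), $q_0'$ is close to $q_0$, so (9) also gives $\|x_0'\|\le c|x_0'\cdot q_0|$. We may therefore multiply the two trajectories by nonvanishing holomorphic scalars so that

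$$x_\tau\cdot q_\tau=1,\qquad x_0'\cdot q_0=x_0\cdot q_0.$$

Then $1\le\|x_\tau\|\le c$ and $\|x_0'\|\le c\|x_0\|$.

We claim that $\|x_\tau'\|\le c$. Since $|\det\Phi_{0,\tau}|\ge1$, (9) gives $\|x_0'\|\|y_0'\|\le c\|x_\tau'\|\|y_\tau'\|$. Hence $\|y_0'\|/\|y_\tau'\|\le c$, while $\|x_0'\|/\|x_\tau'\|\ge1/c$. The vectors $x_\tau'$ and $y_\tau'$ are uniformly transversal, so $\|\Phi_{0,\tau}^{-1}\|\le c\|x_0'\|/\|x_\tau'\|$. Applying this matrix to $x_\tau$ gives $\|x_0\|\le c\|x_0\|/\|x_\tau'\|$, which proves the claim.

For $t\le\tau$, the difference $w_t=x_t'-x_t$ is a multiple of $y_t$. With $\nu_t=2\sum_{s=t}^{\tau-1}a_{i_s}$, taking determinants and using (9) gives

$$x_t\wedge w_t=e^{-\nu_tT}x_\tau\wedge x_\tau',\qquad\|x_t\|\|w_t\|\le c|e^{-\nu_tT}|,\qquad\|x_t\|\ge1/c.\tag{10}$$

*Step 2: The function $\Delta$.* Write $K_t=K_{i_ti_{t+1}}$ and define

$$\Delta(T)=\sum_{t<2N}\Big[\Big(1+\frac{K_t'}T\Big)x_t'\cdot x_t'-\Big(1+\frac{K_t}T\Big)x_t\cdot x_t\Big].$$

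For $t<\tau$, the summand is $(1+K_t'/T)(2x_t\cdot w_t+w_t\cdot w_t)$, except that time $\tau-1$ also contributes

$$E(T)=\frac{K'_{\tau-1}-K_{\tau-1}}T\;x_{\tau-1}\cdot x_{\tau-1}.$$

By (9) and (10), the summands of $\Delta-E$ decay geometrically in $|t-\tau|$, uniformly on the strip. Also, $E$ is uniformly bounded on compact sets. This proves the first half of (S2).

For real $T\in I$, we have $T\Delta=\|x_0'\|^2\Gamma'-\|x_0\|^2\Gamma$, where $\Gamma$ and $\Gamma'$ are the costs in the definition of $D(T)$. These costs are at most $c$ by (9). By (10), $\|x_0'\|^2-\|x_0\|^2=O(e^{-\nu_0T})$. Finally, $\|x_0\|^2W_{0,N}=\|x_N\|^2\le c$, since $\tau-N\le d$. Thus $|\Delta|\le c(D+e^{-\nu_0T})$, which proves (S1).

*Step 3: Nonvanishing.* Let $\operatorname{Im}T\to+\infty$ with $\operatorname{Re}T=T_*$. By (H) and the eigenvalues of the $G_i$, the following limits are uniform in $t$ and in the fork.

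- For $t<2N$, the line of $x_t$ tends to that of $\bar u_{i_t}$, and $\|x_{t+1}\|/\|x_t\|\to0$. The same holds for the second path.
- For $t\ge1$, the line of $y_t$ tends to that of $u_{i_{t-1}}$. The line of $y_0$ is real and constant.

In $\Delta-E$, the times $t>\tau$, the terms $w_t\cdot w_t$ with $t<\tau$, and the terms containing $K_t/T$ or $K'_t/T$ therefore contribute $o(1)$ in total.

The vector $x_\tau$ converges. So does $x_\tau'$, which is the projection of $x_\tau$ along $y_\tau$ onto the line of $x_\tau'$. The lines of $\bar u_{i_\tau}$, $\bar u_{i'_\tau}$, and $u_{i_{\tau-1}}$ are distinct, so $x_\tau\wedge x_\tau'\to b$ with $|b|\ge1/c$. By (10),

$$x_t\cdot w_t=\frac{x_t\cdot y_t}{x_t\wedge y_t}\,e^{-\nu_tT}\,x_\tau\wedge x_\tau'.$$

It follows that there are constants $|b_t|\le c$ such that

$$\Delta-E=\sum_{t\le\tau}b_te^{-\nu_tT}+o(1),\qquad b_{\tau-1}=2b\,\frac{\bar u_i\cdot u_j}{\bar u_i\wedge u_j},$$

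where $i=i_{\tau-1}$ and $j=i_{\tau-2}$. Here $\bar u_i\cdot u_j=\bar u_i\wedge Ru_j\ne0$, because the last two vectors span lines in $\mathbb H^-$ and $\mathbb H^+$. So $|b_{\tau-1}e^{-\nu_{\tau-1}T}|\ge1/c$. The numbers $\nu_t$ are spaced by at least $2\min_ka_k$. By Proposition A.1(b), $\max|\Delta-E|\ge1/c$ on every sufficiently high segment of a fixed length on this line.

It remains to account for $E$. There are three cases.

- If $K'_{\tau-1}=K_{\tau-1}$, then $E=0$.
- If $u_i\cdot u_i=0$, then $G_i=a_iI+\omega_iR$. Hence $x_{\tau-1}\cdot x_{\tau-1}=e^{-2a_iT}x_\tau\cdot x_\tau$, and $E\to0$.
- Otherwise, $|E|\ge e^{2\omega_i\operatorname{Im}T}/(c|T|)\to\infty$, while $\Delta-E$ stays bounded.

Thus there is one compact segment on which $\max|\Delta|\ge1/c$ for every fork. This completes the proof of (S2). ■

### D. Approximation over a Finite Partition

Fix a degree $l$. Let $\mathcal P_N$ be the set of functions on the circle that are trigonometric polynomials of degree at most $l$ on each of at most $N$ freely chosen arcs. This includes the quantized value functions of [1], extended by nearest neighbors. For $l\ge2$, a minimum of $N$ quadratic forms lies in $\mathcal P_{4N}$.

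*Corollary 2:* Under the hypotheses of Theorem 2, with $T\notin Z$ and $\beta$ satisfying (8),

$$\limsup_{N\to\infty}\;N^\beta\inf_{U\in\mathcal P_N}\sup_S|V_i-U|=\infty.$$

In contrast, $J_i^*$, if finite, is approximated within $O(1/N)$ by constants on $N$ equal arcs.

*Proof:* The second claim is Proposition 9. Suppose that the first fails, so that some $U_k\in\mathcal P_{2^k}$ have error at most $c2^{-k\beta}$. Choose $\beta'<\beta$ satisfying (8), and let $\delta_k=2^{-k}k^{-2}$. By the Borel–Cantelli lemma, some $q$ is farther than $\delta_k$ from the breakpoints of $U_k$ for all $k\ge k_0$.

The difference $\phi_k=U_{k+1}-U_k$ is $O(2^{-k\beta})$, and it is a single trigonometric polynomial within $\delta_{k+1}$ of $q$. Markov's inequality for polynomials, applied after the half-angle substitution, gives

$$|\phi_k(z)-\phi_k(q)|\le c2^{-k\beta}\min\Big\{1,\frac{\|z-q\|}{\delta_{k+1}}\Big\}\le c2^{-k\beta}\delta_{k+1}^{-\beta'}\|z-q\|^{\beta'}.$$

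Summing over $k\ge k_0$ shows that $V_i$ is $\beta'$-Hölder at $q$, contrary to Theorem 2. ■

## VI. EXAMPLES

First, consider the spiral family

$$G_1=\begin{bmatrix}a&-1\\10&a\end{bmatrix},\qquad G_2=\begin{bmatrix}a&-10\\1&a\end{bmatrix},\qquad0<a<2.3.$$

For $a=0.1$, this is the example of [1] with the cubes removed from its first mode. Use mode 2 in the first and third quadrants and mode 1 in the other two. Each quarter turn then multiplies the norm by $e^{a\pi/(2\sqrt{10})}/\sqrt{10}<1$. Sampling changes this factor by $O(T)$, so the sampled system is bounded for all small $T$.

Here $\mu_i=a-9/2$, so (8) reads $\beta>1-2a/9$. For any switching costs and all small $T$ outside a set of dimension zero, the sampled value function is $\beta$-rough for every $\beta>44/45$ when $a=0.1$, and for every $\beta>1/2$ when $a=9/4$.

Second, the exponent can be made arbitrarily small. Given $\beta$, take pairwise nonparallel unit vectors $n_i$ and set

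$$G_i=(2-\beta/2)I+2R-2n_in_i^{\mathsf T}.$$

This is a spiral family with $a_i=1-\beta/2$ and $\mu_i=-\beta/2$, so the left side of (8) equals $\beta/2$. Mode $i$ decreases the norm near the directions $\pm n_i$. If these directions are dense enough, the sampled system is bounded for all small $T$, and $J_i^*$ is finite. The CT value function is then Lipschitz, while the sampled one is $\beta$-rough for all small $T$ outside a set of dimension zero.

## VII. CONCLUSIONS AND FUTURE WORK

In this paper, we showed that the Lipschitz property in [1] extends from contractions to bounded area-contracting systems, and that it fails at every point for bounded area-expanding systems outside a zero-dimensional set of values of a gain parameter. For spiral families, sampling alone causes this failure, with the modes and the costs held fixed.

Our arguments do not decide any individual sampling period, and we do not know whether the exceptional set in Theorem 2 is always countable. We have not verified the expansion hypothesis for the cubic example of [1] itself. Finally, Corollary 2 concerns uniform approximation of the value function. It does not bound the performance loss of the quantized controller, which remains to be determined.

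## APPENDIX: HOLOMORPHIC ESTIMATES

*Proposition A.1:* (a) Let a family of holomorphic functions on a strip satisfy (S2), and let $I'$ be a compact real interval in the strip. Then there are $l$ and $c$ such that, for every member $\Delta$ and all small $\epsilon$, the set $\{p\in I':|\Delta(p)|\le\epsilon\}$ is covered by $l$ intervals of length $c\epsilon^{1/l}$.

(b) Let $g(p)=\sum_kb_ke^{\nu_kp}$ be a finite sum with real exponents, where $|\nu_k-\nu_0|\ge\gamma$ for $k\ne0$. Suppose that $\sum_k|b_ke^{\nu_kp}|\le A$ on a vertical line. Then $\max|g|\ge|b_0e^{\nu_0p}|-2A/(\gamma\lambda)$ on every segment of length $\lambda$ of that line.

*Proof:* (a) By Montel's theorem, the closure of the family is compact, and by (S2) it omits zero. Around $I'$, choose a rectangle on whose boundary a given member of the closure does not vanish. By Rouché's theorem, nearby members have the same number of zeros $z_j$ inside. By the minimum principle, $|\Delta(p)|/\prod_j|p-z_j|$ is uniformly bounded below for these members. A finite cover of the closure proves the claim.

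(b) Average $g(p)e^{-\mathbf i\nu_0\operatorname{Im}p}$ over the segment. ■

*Proposition A.2:* Fix a spiral family, $T_*>0$, $C$, and $\theta<1$. There are an open interval $I\ni T_*$ with closure in $(0,\infty)$, a constant $c$, and $\vartheta<1$ with the following property. Let a path of length $N$ of the system sampled at $T_0\in I$ satisfy $W_{s,t}\le C\theta^{t-s}$ for all $s\le t$. Then $x_t=\Phi_{t,N}(T)^{-1}q_N$ and $y_t=\Phi_{0,t}(T)Rq_0$ satisfy (9) whenever $\operatorname{Re}T\in I$.

*Proof:* Use the frames $(q_t,Rq_t)$, which do not depend on $T$. Define scalars by

$$x_t=\chi_t(q_t+\zeta_tRq_t),\qquad q_s\cdot\Phi_{s,t}^{-1}z=\alpha_{s,t}(q_t+\kappa_{s,t}Rq_t)\cdot z\quad(z\in\mathbb C^2).$$

Then $\zeta_N=\kappa_{s,s}=0$, the vector $y_t$ is a multiple of $Rq_t-\kappa_{0,t}q_t$, and

$$\chi_s=\alpha_{s,t}(1+\kappa_{s,t}\zeta_t)\chi_t.\tag{11}$$

We claim that $\zeta_t$, $\kappa_{s,t}$, and $(1+\kappa_{s,t}\zeta_t)^{-1}$ are well defined and uniformly bounded on the strip. This gives the first and third inequalities in (9). Let $I$ have small length $\epsilon$.

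First suppose that $|\operatorname{Im}T|\le\epsilon$. In the frames at times $t+1$ and $t$, the matrix $e^{-T_0G_{i_t}}$ is upper triangular. The ratio of its second diagonal entry to its first is $\gamma_t=W_{t,t+1}e^{-2a_{i_t}T_0}\le W_{t,t+1}$. Replacing $T_0$ by $T$ changes the entries by $O(\epsilon)$. As long as $|\zeta_{t+1}|$ and $\epsilon|\kappa_{s,t}|$ are small,

$$\zeta_t=\gamma_t\zeta_{t+1}+O(\epsilon+|\zeta_{t+1}|^2),\qquad\kappa_{s,t+1}=\gamma_t\kappa_{s,t}+O(1+\epsilon|\kappa_{s,t}|^2).$$

A product of $k$ consecutive $\gamma_t$ is at most $C\theta^k$. Induction therefore gives $|\zeta_t|\le c\epsilon$ and $|\kappa_{s,t}|\le c$, with $c$ independent of small $\epsilon$. It also gives $\chi_{t+1}/\chi_t=W_{t,t+1}^{1/2}(1+O(\epsilon))$. For a sufficiently small fixed $\epsilon$, this proves the claim and the second inequality in (9) on this part of the strip.

Next suppose that $\operatorname{Im}T\ge\epsilon$. By (H), $\zeta_t$ lies in a fixed compact subset of the lower half-plane for $t<N$. For $s<t$, the slope of $\Phi_{s,t}Rq_s$ in the frame at time $t$ is $-1/\kappa_{s,t}$, and it lies in a fixed compact subset of the upper half-plane. The claim follows. The case $\operatorname{Im}T\le-\epsilon$ follows by conjugation.

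Finally, $\alpha_{s,t}=q_s\cdot\Phi_{s,t}^{-1}q_t$ is an entire function of exponential type that is real on the real axis. By (H), it has no nonreal zeros. Its Hadamard factorization is thus

$$\alpha_{s,t}(T)=AT^ke^{bT}\prod_j(1-T/T_j)e^{T/T_j},$$

with $A$, $b$, and all $T_j$ real. Comparing factors gives $|\alpha_{s,t}(T)|\ge|\alpha_{s,t}(\operatorname{Re}T)|$. By (11) and the claim, $|\chi_t/\chi_s|$ at $T$ is at most $c$ times its value at $\operatorname{Re}T$. This extends the second inequality in (9) to the whole strip. ■
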